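\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[colorlinks,citecolor=blue]{hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\mathrm{var}}
\newcommand{\tot}{\mathrm{tot}}
\newcommand{\LB}{\mathrm{LB}}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\M}{\mathcal{M}}

\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\theoremstyle{definition}
\newtheorem{defi}{Definition}
\newtheorem{rem}{Remark}
\newtheorem{example}{Example}

\title{Weighted Poincar\'e Chaos and a Converse to Sturm's Theorem. Optimal Lower Bounds for Sobol' Indices.}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Truncated expansions on the eigenfunctions of a weighted Poincar\'e operator give derivative-based lower bounds for Sobol' indices. The input distribution is imposed, but the weight is free. We determine how large a bound with $n$ terms can be made by choosing the weight. For a first-order index, the supremum is the variance explained by the best fit of the main effect with $n$ monotone pieces. This rests on a converse to Sturm's oscillation theorem: under a mild tail assumption and a necessary condition at the turning points, a centered function with $N$ monotone pieces is a combination of the first $N$ non-constant eigenfunctions for some weight. Earlier constructions cover $N=1$. The weight is unique up to a factor for $N=2$, and need not be unique for $N=3$. Consequences for total indices and benchmark functions are given.
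\end{abstract}

\tableofcontents

\section{Introduction}

Global sensitivity analysis ranks the random inputs of a computer model by their effect on the output. With independent inputs, the usual measures are the Sobol' indices, which are sums of squared coefficients in any tensor Hilbert basis containing the constants. Keeping a few coefficients gives a lower bound.

Roustant, Gamboa and Iooss \cite{RGI} proposed to take for this basis the eigenfunctions of a Poincar\'e differential operator (PDO), because the coefficients can then be computed from the derivatives of the model. In most of their examples, one or two eigenfunctions per input already give accurate bounds. They also observed that a weight $w$ may be inserted in the Poincar\'e inequality, each weight giving another basis for the same input distribution. These expansions were later combined with sparse regression, and characterized by the orthogonality of their derivatives \cite{Luthen,RLHS}.

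The choice of $w$ has been studied from two sides. First, one can prescribe the first non-constant eigenfunction. It is taken linear in \cite{Song}, and equal to a given monotone function in \cite{GS,HJR}. Heredia, Joulin and Roustant \cite{HJR} use this to adapt the weight to a monotone main effect. Second, suitable weights vanishing at the boundary achieve the convergence rates of polynomial approximation \cite[Proposition~3]{RLHS}. Neither approach says what a fixed number of eigenfunctions can achieve for a non-monotone effect.

In this paper, we ask for which models some weight makes the bound with $n$ terms exact, and what the best bound is for the other models. There is a classical obstruction. By a theorem of Sturm (see \cite{BH}), a combination of the first $n$ non-constant eigenfunctions has at most $n$ monotone pieces, whatever the weight. Our main result, Proposition~\ref{prop:main}, shows that there is no other obstruction, apart from conditions at the turning points and in the tails. For instance, a smooth function on a segment with a single turning point is, up to a constant, the sum of a first and a second eigenfunction. Infinitely many coefficients have to vanish for this to hold, and the equation for $w$ is nonlinear once $n\geq2$. We solve it by a fixed point argument, in which the a priori estimate comes from counting inflection points. An exact formula for the best bound follows, for every square integrable main effect.

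Section~\ref{sec:back} fixes the notation. Section~\ref{sec:string} rewrites the problem in terms of vibrating strings. Section~\ref{sec:finite} characterizes the functions having a finite expansion, and Section~\ref{sec:opt} deduces the optimal bounds. Section~\ref{sec:uniq} deals with uniqueness of the weight. Examples and open questions are in Sections~\ref{sec:ex} and~\ref{sec:further}.

\section{Background on weighted PDO expansions}\label{sec:back}

Let $X=(X_1,\dots,X_d)$ have distribution $\mu=\mu_1\otimes\dots\otimes\mu_d$, and let $h\in L^2(\mu)$. We study the first input and write $X_{-1}$ for the others. The main effect is $h_1(X_1)=\E[h(X)\mid X_1]-\E h(X)$. The unnormalized first-order and total indices are
\[
D_1=\Var(h_1(X_1)),\qquad D_1^\tot=\E\big[\Var(h(X)\mid X_{-1})\big].
\]
We assume that $\mu_1$ has a continuous positive density $p$ on $(a,b)$, with $-\infty\leq a<b\leq\infty$. Its distribution function is $F$.

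A \emph{weight} is a measurable function $w$, positive and finite almost everywhere, such that $1/w$ is locally integrable on $(a,b)$. The space $H^1(\mu_1,w)$ consists of the locally absolutely continuous $g\in L^2(\mu_1)$ with $\int wg'^2d\mu_1<\infty$. We call $w$ \emph{admissible} if this space is compactly embedded in $L^2(\mu_1)$. The operator $g\mapsto-(wpg')'/p$, with Neumann conditions, then has eigenvalues $0=\lambda_0<\lambda_1<\cdots$ and an orthonormal basis of eigenfunctions $e_0=1,e_1,\dots$, with
\begin{equation}\label{eq:weak}
\langle g,e_k\rangle=\frac1{\lambda_k}\int wg'e_k'\,d\mu_1\qquad(k\geq1,\ g\in H^1(\mu_1,w)).
\end{equation}
We put $E_n(w)=\mathrm{span}(e_0,\dots,e_n)$. Truncating the Parseval formula at order $n$ in the first variable gives, as in \cite{RGI},
\[
\LB_n(w):=\sum_{k=1}^n\langle h_1,e_k\rangle^2\leq D_1,\qquad
\LB_n^\tot(w):=\sum_{k=1}^n\E\big[\langle h(\cdot,X_{-1}),e_k\rangle^2\big]\leq D_1^\tot .
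\]
By (\ref{eq:weak}), both bounds can be written with $\partial h/\partial x_1$ when the sections of $h$ lie in $H^1(\mu_1,w)$ with finite mean energy.

\section{PDO expansions and vibrating strings}\label{sec:string}

We pass to the variable $t=F(x)$ and set
\[
u=g\circ F^{-1},\qquad \rho=\frac1{wp^2}\circ F^{-1},\qquad\text{so that}\quad\int wg'^2d\mu_1=\int_0^1\frac{u'^2}{\rho}\,dt .
\]
Below, $\|\cdot\|$ is the norm of $L^2(0,1)$, and $H^1_0=H_0^1(0,1)$ is normed by $\|G'\|$.

\begin{defi}[String]
A \emph{string} is a locally integrable function $\rho$ on $(0,1)$, positive almost everywhere, such that $H_0^1$ embeds compactly in $L^2(\rho\,dt)$.
\end{defi}

By the Kac--Krein criterion \cite{KK}, the embedding $\iota$ is compact if and only if
\begin{equation}\label{eq:KK}
t\int_t^{1-t}\rho\longrightarrow0\qquad(t\to0).
\end{equation}
Let $K_\rho=\iota^*\iota$ be the operator on $H_0^1$ with quadratic form $\int\rho G^2$. Its eigenvalues are denoted by $1/\lambda_k$, in decreasing order, and its orthonormal eigenfunctions by $H_k$. They are of class $C^1$ on $(0,1)$ and satisfy $-H_k''=\lambda_k\rho H_k$. Let $V_n(\rho)=\mathrm{span}(H_1,\dots,H_n)$, and define $A$ on this space by $AH_k=\lambda_kH_k$. Then
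\begin{equation}\label{eq:A}
-G''=\rho\,AG,\qquad \|G'\|^2\leq\lambda_n\int\rho G^2\qquad(G\in V_n(\rho)).
\end{equation}
Two elementary facts will be used several times.
\begin{itemize}
\item[(C)] If $\rho$ is a string and the functions $b_m$ are uniformly bounded and converge a.e.\ to $b_\infty$, then $K_{b_m\rho}=\iota^*b_m\iota$ converges in norm to $K_{b_\infty\rho}$. This is because $\iota$ is compact.
\item[(W)] If $Y,Z\in H^1_0$, then $\int_0^t|Y'Z-YZ'|=o(t)$ by the Cauchy--Schwarz inequality. So if this Wronskian has a limit at $0$, the limit is zero. The same holds at $1$.
\end{itemize}
The next two propositions are classical in the regular case. We include proofs because our strings may be singular at the end points.

\begin{prop}[Duality]\label{prop:dual}
The weight $w$ is admissible if and only if $\rho$ is a string. In that case the positive eigenvalues $\lambda_k$ of the two problems agree, and one can take $e_k\circ F^{-1}=-H_k'$. Hence $g\in E_n(w)$ if and only if $u$ is locally absolutely continuous and $u'=\rho G$ for some $G\in V_n(\rho)$.
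\end{prop}

\begin{proof}
The map $H\mapsto-H'$ identifies $H_0^1$ with the centered functions of $L^2(0,1)$. For compactly supported $\psi\in L^2(\rho\,dt)$, let $J\psi$ be the centered primitive of $\rho\psi$. Its energy $\int(J\psi)'^2/\rho$ equals $\int\rho\psi^2$, and
\begin{equation}\label{eq:adj}
\int (J\psi)(-H')=\int\rho\psi H\qquad(H\in H_0^1).
\end{equation}
If $w$ is admissible, the Poincar\'e inequality holds and $J$ is compact, hence so is its adjoint $\iota$. Conversely, if $\iota$ is compact, then $J$ extends to the compact operator $\iota^*$, and $J\psi$ is still the centered primitive of $\rho\psi$. Every centered function of finite energy has this form, so $w$ is admissible. Finally, (\ref{eq:adj}) with $H=H_k$ is (\ref{eq:weak}), and $(-H_k')'=\lambda_k\rho H_k$.
\end{proof}

\begin{prop}[Sturm's theorem]\label{prop:sturm}
The eigenvalues of a string are simple. A non-zero $G\in V_n(\rho)$ has at most $n-1$ zeros in $(0,1)$, and $AG$ takes both signs between any two zeros of $G'$.
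\end{prop}

\begin{proof}
Two eigenfunctions with the same eigenvalue have a constant Wronskian, which is zero by (W). This gives simplicity. Next, $G$ cannot vanish on an interval. Otherwise all the $A^mG$ would vanish there, hence so would some $H_k$, against uniqueness for its differential equation. Since $\int\rho\,AG=0$ between two zeros of $G'$, the last assertion follows.

When $\rho$ is smooth and positive on $[0,1]$, the bound on the number of zeros is Sturm's theorem \cite[Theorem~1.4 and \S2.1]{BH}. In general, (C) and approximation in $L^1$ give such densities $\rho_m$ with $K_{\rho_m}\to K_\rho$ in norm. As $\lambda_n<\lambda_{n+1}$, the projections onto $V_n(\rho_m)$ converge to the projection onto $V_n(\rho)$. Thus every element of $V_n(\rho)$ has at most $n-1$ sign changes. If $G$ has $k$ zeros in $(0,1)$, then $G'$ has at least $k+1$ zeros, so $AG$ has at least $k$ sign changes. Hence $k\leq n-1$.
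\end{proof}

Now fix $0=z_0<z_1<\dots<z_N=1$. Let $I_j=(z_{j-1},z_j)$, and let $\sigma(t)$ be the distance from $t$ to $\{z_0,\dots,z_N\}$. The constant in the following estimate does not depend on the string, which is what makes the fixed point argument work.

\begin{prop}[Combinations with the largest number of zeros]\label{prop:shape}
Up to a factor, there is exactly one non-zero $G\in V_N(\rho)$ vanishing at $z_1,\dots,z_{N-1}$. These zeros are simple. The derivative $G'$ has one zero $\omega_j$ in each $I_j$ and no other, and $|G|$ is concave on $(0,\omega_1)$ and on $(\omega_N,1)$. Moreover,
\begin{equation}\label{eq:shape}
|G|\geq\frac M2\,\sigma\quad\text{on }(0,1),\qquad\text{where }M=\min_j\max_{I_j}|G|.
\end{equation}
\end{prop}

\begin{proof}
Existence follows by counting dimensions. A two-dimensional space of solutions would contain a non-zero function with $N$ zeros, which is excluded.

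Rolle's theorem gives a zero $\omega_j$ of $G'$ in each $I_j$. The function $AG$ changes sign between any two zeros of $G'$ and has at most $N-1$ zeros. So $G'$ has no further zero, and $AG$ has exactly one zero in each $(\omega_j,\omega_{j+1})$ and none elsewhere. By (\ref{eq:A}), $|G|$ is concave on the two outer intervals, and (\ref{eq:shape}) holds there.

On $(\omega_j,\omega_{j+1})$, the function $|G'|$ first increases and then decreases. The set where $|G'|\geq M/2$ is therefore an interval $[s_-,s_+]$. By the mean value theorem it has points on both sides of $z_j$. On $[s_-,s_+]$ we get $|G(t)|\geq M|t-z_j|/2$. On $[s_+,\omega_{j+1}]$ we get $|G|\geq|G(\omega_{j+1})|-M/2\geq M/2$, and likewise on $[\omega_j,s_-]$.
\end{proof}

\section{Finite PDO expansions}\label{sec:finite}

\begin{defi}[Monotone pieces, moderate tails]
A continuous function $g$ on $(a,b)$ has \emph{$N$ monotone pieces} if $N-1$ points, called \emph{turning points}, divide $(a,b)$ into intervals on which $g$ is strictly monotone in alternating directions. A function $g$ has \emph{moderate tails} if $u=g\circ F^{-1}$ is bounded near $0$ or satisfies $u(2t)/u(t)\to1$ as $t\to0$, and if the same is true of $t\mapsto u(1-t)$.
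\end{defi}

Bounded functions have moderate tails. So do polynomials of a Normal, Gamma or Gumbel variable.

\begin{prop}[Converse to Sturm's theorem]\label{prop:main}
Let $g\in L^2(\mu_1)$ be non-constant, with moderate tails, and let $n\geq1$. There is an admissible weight $w$ such that $g\in E_n(w)$ if and only if
\begin{enumerate}
\item[(i)] $g$ is locally absolutely continuous, $g'\neq0$ a.e., and $g$ has $N\leq n$ monotone pieces;
\item[(ii)] $g'(x)/(x-\xi)$ is integrable near each turning point $\xi$.
\end{enumerate}
The two conditions are necessary without any assumption on the tails.
\end{prop}

\begin{proof}
If $g\in E_n(w)$, then $u'=\rho G$ with $0\neq G\in V_n(\rho)$, and (i) follows from Proposition~\ref{prop:sturm}. The function $G$ is $C^1$ and vanishes at $F(\xi)$, and $\rho$ is locally integrable. This gives (ii).

Conversely, assume (i) and (ii). Let $f=u'$ and let $z_1,\dots,z_{N-1}$ be the images of the turning points under $F$. We may assume $f>0$ on $I_1$. By Proposition~\ref{prop:dual}, we need a string $\rho$ and a function $G\in V_N(\rho)$ with $\rho G=f$. We solve a truncated form of this equation, and then show that the truncation has no effect.

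\smallskip
\emph{Step 1: constants.} Put
\[
v(t)=1+\Big|\int_{1/2}^t|f|\Big|,\qquad\theta=\sigma v,\qquad\bar\rho=|f|/\theta .
\]
Since $u$ is monotone near $0$, the tail assumption gives $v(2t)/v(t)\to1$, and similarly at $1$. Hence $v\in L^2(0,1)$ and $\theta$ is bounded. By (ii), $\bar\rho$ is locally integrable. For small $s$,
\[
\int_s^{2s}\bar\rho\leq\frac1s\log\frac{v(s)}{v(2s)}=o(1/s).
\]
Summing over dyadic intervals at both ends gives (\ref{eq:KK}). So $\bar\rho$ is a string, as is any positive function bounded by a multiple of $\bar\rho$.

For each $j$, fix an $N$-dimensional space of smooth functions with compact support in $I_j$. Choose $\Lambda\geq2$ such that $\|Y'\|^2\leq\Lambda\int|f|Y^2$ on all these spaces. By the min-max principle, for every string $\rho$ and every $M>0$,
\begin{equation}\label{eq:minmax}
\rho\geq|f|/M\text{ on some }I_j\quad\Longrightarrow\quad\lambda_N(\rho)\leq M\Lambda .
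\end{equation}
Define
\[
R=\Lambda\|v\|\geq2,\qquad\eta=\frac2R,\qquad\tau=\Big(\frac{\eta}{2R}\Big)^2,\qquad\kappa=\frac{\eta}{2\int_\tau^{1-\tau}|f|}.
\]
Fix $c\in(0,\kappa)$ such that $\sup c\theta<\eta$, and $cv<\eta/2$ on $[\tau,1-\tau]$.

\smallskip
\emph{Step 2: a fixed point.} For $G$ in the closed unit ball of $C[0,1]$, let
\[
\rho_G=\frac{|f|}{\max(|G|,c\theta)},\qquad\text{so that}\quad|f|\leq\rho_G\leq\bar\rho/c .
\]
Let $T(G)$ be the element of $V_N(\rho_G)$ that vanishes at $z_1,\dots,z_{N-1}$, is positive on $I_1$ and has supremum norm $1$. It is well defined by Proposition~\ref{prop:shape}.

For $Y=T(G)$, (\ref{eq:A}) and (\ref{eq:minmax}) give $\|Y'\|^2\leq(\Lambda/c)\int\bar\rho Y^2$. By (C), a small enough fixed neighborhood of $\{0,1\}$ contributes at most $\|Y'\|^2/2$ to the right side. The rest is bounded, since $|Y|\leq1$. So the range of $T$ is bounded in $H_0^1$, hence relatively compact in $C[0,1]$.

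If $G_m\to G$ uniformly, then $K_{\rho_{G_m}}\to K_{\rho_G}$ in norm by (C), and the projections onto the spaces $V_N$ converge. Every limit point of $T(G_m)$ then has the properties defining $T(G)$. So $T$ is continuous, and Schauder's theorem gives $G=T(G)$. Write $\rho=\rho_G$. Since $G$ and $f$ have the same sign, it remains to prove that $|G|\geq c\theta$.

\smallskip
\emph{Step 3: away from the end points.} We have $\rho|G|\leq|f|$. Fubini's theorem, applied on each half of $(0,1)$, gives $\int|f||G|\leq\int v|G'|$. By (\ref{eq:A}),
\[
\|G'\|^2\leq\lambda_N\int|f||G|\leq\lambda_N\|v\|\,\|G'\|.
\]
Also $\|G'\|\geq2$, because $\max|G|=1$. Let $M_j=\max_{I_j}|G|$. By (\ref{eq:minmax}), for every $j$,
\[
2\leq\|G'\|\leq\lambda_N\|v\|\leq R\max(M_j,\sup c\theta).
\]
Therefore $\|G'\|\leq R$, and $M_j\geq\eta$ for all $j$. Now (\ref{eq:shape}) gives $|G|\geq\eta\sigma/2$, which is at least $c\theta$ on $[\tau,1-\tau]$.

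\smallskip
\emph{Step 4: near the end points.} Outside $(\tau,1-\tau)$ we have $|G|\leq R\sqrt\tau=\eta/2$. So $|G|$ is at most $\eta/2$ at both ends of the interval $I_j\cap(\tau,1-\tau)$, and at least $\eta$ at its interior point $\omega_j$. The slope of $|G|$ thus drops by at least $\eta$ between two points of this interval. Since
\[
-|G|''=\frac{AG}{G}\,\rho|G|\quad\text{on }I_j\qquad\text{and}\qquad\rho|G|\leq|f|,
\]
there is $s_j\in I_j\cap(\tau,1-\tau)$ at which $AG/G>\kappa$. The function $AG-\kappa G\in V_N(\rho)$ alternates in sign at $s_1,\dots,s_N$. By Proposition~\ref{prop:sturm} it has no zero in $(0,s_1]$. Hence $AG>\kappa G$ on $(0,\tau]$.

By concavity on $(0,\omega_1)$, we have $G'(\tau)\geq\eta/2>cv(\tau)$, and $G(t)\geq tG'(t)$ for $t\leq\tau$. Suppose that $G'(s)=cv(s)$ for some $s\in(0,\tau)$, and take the largest such $s$. On $[s,\tau]$ we have $G\geq ctv\geq c\theta$, hence $\rho G=f$. Then
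\[
G'(s)=G'(\tau)+\int_s^\tau\rho\,AG\geq G'(\tau)+\kappa\,(v(s)-v(\tau))>cv(s),
\]
a contradiction. So $G'>cv$, and $G\geq c\theta$, on $(0,\tau]$. The same argument applies near $1$.
\end{proof}

\begin{rem}[Regularity of the weight]
If $g$ has $N$ monotone pieces and $g\in E_N(w)$, then
\begin{equation}\label{eq:w}
w=\frac{G\circ F}{p\,g'}\quad\text{a.e.},
\end{equation}
with $G$ as in Proposition~\ref{prop:shape}. Suppose that $g$ is $C^2$ and that $g''\neq0$ at its critical points. Since the zeros of $G$ are simple, $w$ is then continuous and positive on all of $(a,b)$, with $w(\xi)=G'(F(\xi))/g''(\xi)$ at a turning point.
\end{rem}

\begin{rem}[Role of the tails]
Some assumption on the tails is needed. For $u(t)=t^{-1/4}$ and $n=1$, the only candidates for $\rho$ behave like a multiple of $t^{-2}$ at $0$, and (\ref{eq:KK}) fails.
\end{rem}

\paragraph{Link to other works.}
For $N=1$, the function $G$ is proportional to the primitive of $u-\int u$ vanishing at $0$, and (\ref{eq:w}) is the weight of \cite{GS} and \cite[Theorem~3.1]{HJR}. The same formula turns a non-monotone $g$ into a single eigenfunction only if this primitive vanishes at every $z_j$. Recovering a vibrating system from prescribed individual modes is the inverse mode problem \cite{Gladwell}. Here only a sum of unknown modes is prescribed.

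If the input distribution could be changed too, the question would reduce in essence to the existence of polynomials with given extreme values \cite{Davis}. This is not allowed in sensitivity analysis. A different converse is due to Tabachnikov \cite{Tab}: a function on the circle with enough sign changes becomes \emph{orthogonal} to a given Chebyshev system after a change of variable. That problem has finitely many constraints.

\section{Optimal lower bounds}\label{sec:opt}

Let $\M_n$ be the set of continuous functions in $L^2(\mu_1)$ that are monotone, not necessarily strictly, on each of at most $n$ consecutive intervals covering $(a,b)$. Distances are taken in $L^2(\mu_1)$. No smoothness or tail assumption is made on the model.

\begin{prop}[Best bound with $n$ eigenfunctions]\label{prop:opt}
For all $h\in L^2(\mu)$ and $n\geq1$, the suprema over admissible weights satisfy
\begin{align}
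\sup_w\LB_n(w)&=D_1-\dist(h_1,\M_n)^2,\label{eq:first}\\
\sup_w\LB_n^\tot(w)&\leq D_1^\tot-\E\big[\dist(h(\cdot,X_{-1}),\M_n)^2\big].\label{eq:total}
\end{align}
Equality holds in (\ref{eq:total}) when $h(x)=g(x_1)\psi(x_{-1})+\chi(x_{-1})$. It holds for every $h$ if the weight may be chosen separately on each cell of a finite measurable partition of the range of $X_{-1}$, the supremum being taken over partitions as well.
\end{prop}

\begin{proof}
Each $E_n(w)$ is contained in $\M_n$ by Proposition~\ref{prop:main}. Let us show that their union is dense in $\M_n$. Take $g\in\M_n$ and $u=g\circ F^{-1}$. Since $u$ is monotone near the end points, replacing it by $u(\varepsilon)$ on $(0,\varepsilon)$ and by $u(1-\varepsilon)$ on $(1-\varepsilon,1)$ changes it little in $L^2$. We may then replace it by a polygonal interpolant. Its derivative is now a step function, and $u'Q\geq0$ for some non-zero polynomial $Q$ of degree at most $n-1$ with simple roots. So $u'$ is a limit in $L^1$ of functions $Q\nu$, with $\nu$ smooth and positive on $[0,1]$. Their primitives, composed with $F$, satisfy the conditions of Proposition~\ref{prop:main}. This proves density.

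By the Parseval formula,
\begin{align*}
D_1-\LB_n(w)&=\dist(h_1,E_n(w))^2,\\
D_1^\tot-\LB_n^\tot(w)&=\E\big[\dist(h(\cdot,X_{-1}),E_n(w))^2\big].
\end{align*}
This gives (\ref{eq:first}) and (\ref{eq:total}). If $h=g\psi+\chi$, the distances from a section to $E_n(w)$ and to $\M_n$ are $|\psi(x_{-1})|$ times those from $g$, whence equality.

For the last assertion, choose weights $w_1,w_2,\dots$ such that $\bigcup_iE_n(w_i)$ is dense in $\M_n$. For each $x_{-1}$ use the best of $w_1,\dots,w_m$, and let $m\to\infty$ by dominated convergence.
\end{proof}

Thus the best bound with one term is given by isotonic regression, and the best bound with two terms by regression with one turning point. For discrete data, least squares fits with $n$ monotone pieces can be computed by dynamic programming \cite{DP}. The value (\ref{eq:first}) involves no eigenvalue problem.

\begin{cor}[Models with a finite chaos expansion]\label{cor:finite}
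Let $h$ be a polynomial in $g_1(x_1),\dots,g_d(x_d)$, of degree at most one in each $g_i$. Assume that each pair $(\mu_i,g_i)$ satisfies the conditions of Proposition~\ref{prop:main}, with $N_i$ monotone pieces. Then there are admissible weights $w_1,\dots,w_d$ for which the PDO expansion of $h$ involves only multi-indices with $\ell_i\leq N_i$ for all $i$. This truncation gives all Sobol' indices exactly. If $h$ depends on $x_i$, no choice of weights allows a smaller value than $N_i$.
\end{cor}

\begin{proof}
Choose $w_i$ with $g_i\in E_{N_i}(w_i)$ and expand the products. Conversely, if only indices $\ell_i\leq n$ occur, almost all sections in $x_i$ lie in $E_n(w_i)$. Then $g_i\in E_n(w_i)$, and $N_i\leq n$.
\end{proof}

\begin{rem}[Upper bounds]
Since $\int wg'^2d\mu_1=\sum_k\lambda_k\langle g,e_k\rangle^2$, one has the standard refinement of the Poincar\'e inequality
\[
\Var_{\mu_1}(g)\leq\frac1{\lambda_N}\int wg'^2d\mu_1+\sum_{k=1}^{N-1}\Big(1-\frac{\lambda_k}{\lambda_N}\Big)\langle g,e_k\rangle^2,
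\]
with equality exactly on $E_N(w)$. The weight of Proposition~\ref{prop:main} therefore makes this upper bound exact as well.
\end{rem}

\section{Uniqueness of the weight}\label{sec:uniq}

Multiplying $w$ by a constant does not change the eigenfunctions. We now ask whether a function with $N$ monotone pieces determines, up to such a factor, the weight for which it lies in $E_N(w)$.

\begin{prop}[One or two pieces]\label{prop:uniq}
Let $g$ have $N\leq2$ monotone pieces. If $w$ and $\tilde w$ are admissible and $g\in E_N(w)\cap E_N(\tilde w)$, then $\tilde w/w$ is constant almost everywhere.
\end{prop}

\begin{proof}
Define $H\in H_0^1$ by $-H'=u-\int u$. Then $H\in V_N(\rho)$ and $f:=u'=\rho\,AH$. If $N=1$, or if $N=2$ and $H$ vanishes at $z:=z_1$, Proposition~\ref{prop:shape} shows that $AH$ is proportional to $H$. Then $\rho$ is proportional to $f/H$, and we are done. Otherwise, after changing sign and reflecting the interval if needed,
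\[
H(z)>0,\qquad f>0\text{ on }(0,z),\qquad f<0\text{ on }(z,1).
\]
Write $H=y_1+y_2$ with $y_k$ proportional to $H_k$. Put $r=\lambda_1/\lambda_2$, $U=(1-r)y_1$ and $P=(1-1/r)y_2$. Then $H-U=AH/\lambda_2$ and $H-P=AH/\lambda_1$. With $\alpha=\lambda_1\rho$ and $\beta=\lambda_2\rho$, this gives
\begin{equation}\label{eq:system}
-U''=\alpha U,\quad-P''=\beta P,\quad\alpha=\frac f{H-P},\quad\beta=\frac f{H-U},\quad\alpha=r\beta .
\end{equation}
We have $U(z)=P(z)=H(z)>0$. So $U>0$ on $(0,1)$, and $H<U<P$ on $(z,1)$. The second eigenfunction $P$ changes sign exactly once, at a point $\zeta\in(0,z)$.

Use tildes for the second weight, and assume $r\leq\tilde r$. By (W),
\[
W_1:=\tilde U'U-\tilde UU'=\int_t^1(\tilde\alpha-\alpha)U\tilde U,\qquad
W_2:=\tilde P'P-\tilde PP'=\int_t^1(\tilde\beta-\beta)P\tilde P,
\]
and both tend to zero at $0$. We shall apply Sturm's comparison argument to these eigenfunctions, in the following form.
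\begin{itemize}
\item[($*$)] If $-Y''=qY$, $-Z''=\hat qZ$ and $Z>Y>0$ on an interval, with $Z=Y$ at both ends, then $\hat q<q$ cannot hold a.e.\ on it.
\end{itemize}
Indeed, $Z'Y-ZY'$ would be strictly increasing, while it is non-negative at the left end and non-positive at the right end.

\smallskip
\emph{The interval $(z,1)$.} Here $\alpha=r|f|/(U-H)$, so $\alpha<\tilde\alpha$ wherever $U>\tilde U$. By ($*$), $U\leq\tilde U$. Likewise $\beta=|f|/(r(P-H))$ gives $\tilde P\leq P$. From (\ref{eq:system}),
\begin{equation}\label{eq:right}
\tilde\alpha\geq\alpha,\qquad\tilde\beta\leq\beta\qquad\text{on }(z,1).
\end{equation}

\emph{The case $r<\tilde r$ is impossible.} If $\tilde\alpha=\alpha$ a.e.\ on $(z,1)$, then $\tilde P=P$ there, hence $\tilde\beta=\beta$ there, and $\tilde r=r$. The case $\tilde\beta=\beta$ is excluded in the same way. So (\ref{eq:right}) gives $W_1(z)>0>W_2(z)$, and just to the left of $z$,
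\begin{equation}\label{eq:left}
\tilde U<U,\qquad\tilde P>P .
\end{equation}
Let $(s,z)$ be the largest subinterval of $(\zeta,z)$ ending at $z$ on which (\ref{eq:left}) holds. There $\tilde\alpha>\alpha$ and $\tilde\beta<\beta$ by (\ref{eq:system}), hence $W_1>0>W_2$. So $\tilde U/U$ increases and $\tilde P/P$ decreases strictly on $(s,z)$, both with value $1$ at $z$. If $s>\zeta$, then (\ref{eq:left}) would still hold at $s$. Hence $s=\zeta$.

On $(0,\zeta)$ we have $P<0$ and $\beta=f/(r(H-P))$, so $\tilde\beta<\beta$ wherever $\tilde P<P$. As $\tilde P(\zeta)\geq P(\zeta)$, ($*$) applied to $-P$ and $-\tilde P$ shows that this set is empty. We have proved $\tilde P\geq P$, hence $\tilde\alpha\geq\alpha$, on all of $(0,z)$. But then $0=W_1(0+)\geq W_1(z)>0$.

\smallskip
\emph{The case $r=\tilde r$.} Exchanging the two weights gives $U=\tilde U$ on $[z,1)$. The difference $\Delta=U-\tilde U$ satisfies $\Delta(z)=\Delta'(z)=0$ and
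\[
-\Delta''=\frac{rfH\,\Delta}{(H-U)(H-\tilde U)} .
\]
Fix $s\in(0,z)$. By (\ref{eq:shape}), both factors of the denominator are at least a constant times $z-t$ on $[s,z]$. There we obtain
\[
|\Delta''(t)|\leq C\,\frac{f(t)}{z-t}\,\max_{[t,z]}|\Delta'| .
\]
Condition (ii) and Gronwall's lemma give $\Delta=0$ on $[s,z]$. So $U=\tilde U$ everywhere, and $\beta=\tilde\beta$.
\end{proof}

\begin{prop}[Three pieces]\label{prop:non}
Let $\mu_1$ be uniform on $(0,1)$. There are a polynomial $g$ with three monotone pieces and two non-proportional admissible weights $w,\tilde w$ such that $g\in E_3(w)\cap E_3(\tilde w)$.
\end{prop}

\begin{proof}
We first find two solutions for a string made of five point masses. We then show that both survive smoothing.

\smallskip
\emph{Step 1: a matrix problem.} For small $\varepsilon>0$, let $S$ be the $5\times5$ tridiagonal matrix with diagonal entries $1/\varepsilon$ and off-diagonal entries $-1$. For $q=(q_1,q_2)$ near $(3,4)$ or $(4,3)$, let
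\[
m(q)=\mathrm{diag}\big(1+\varepsilon q_1,\ 1+\varepsilon q_2,\ 2(1+\varepsilon q_2),\ 1,\ 1\big),\qquad
\varphi=(95,\ \varepsilon^2,\,-12,\,-\varepsilon^2,\ 7\varepsilon).
\]
In the eigenvalue problem $Sx=\lambda m(q)x$, substitute
\[
\lambda=1/\varepsilon+s,\qquad x=(-\varepsilon y_1,\ \varepsilon y_2,\,-\varepsilon y_3,\ 1,\,-y_5).
\]
After dividing the first two rows by $\varepsilon$, the equations are polynomial in $\varepsilon$. At $\varepsilon=0$ they read
\[
(s+q_1)y_1=y_2,\quad(s+q_2)y_2=y_1+y_3,\quad y_3=1,\quad s=y_5,\quad sy_5=1 .
\]
They have two non-degenerate solutions, with $s=y_5=\pm1$ and
\[
y_1=\frac1{(s+q_1)(s+q_2)-1}.
\]
The implicit function theorem gives eigenvectors $x^\pm(q)$, with $(s,y)$ smooth in $(\varepsilon,q)$. They belong to the two largest eigenvalues. Indeed, by Gershgorin's theorem the eigenvalues of the leading $3\times3$ block of $m^{-1/2}Sm^{-1/2}-\varepsilon^{-1}I$ are below $-5/4$, for small $\varepsilon$ and $q$ close enough to either point. By interlacing, so are the three lowest eigenvalues of the full matrix.

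Let $\Psi(q)=(\varphi\cdot x^+(q),\varphi\cdot x^-(q))$. The components of $-\Psi/\varepsilon$ are smooth in $(\varepsilon,q)$ and equal $95y_1-12y_3+7y_5$ at $\varepsilon=0$. There they vanish exactly when
\[
(q_1+1)(q_2+1)=20,\qquad(q_1-1)(q_2-1)=6 .
\]
This system has the two non-degenerate solutions $(3,4)$ and $(4,3)$. At both, $y_1/y_3$ equals $1/19$ for $s=1$ and $1/5$ for $s=-1$. We can therefore fix $\varepsilon>0$ so that $\Psi$ has two distinct zeros, each of which, denoted by $q^*$, satisfies:
\begin{enumerate}
\item[(a)] the Jacobian matrix of $\Psi$ at $q^*$ is invertible;
\item[(b)] no non-zero vector $(c_1,c_2\varphi_2,c_2\varphi_3,0,0)$ is orthogonal to both $x^\pm(q^*)$.
\end{enumerate}

\emph{Step 2: point masses.} Let $\gamma_0=\gamma_6=1$ and $(\gamma_1,\dots,\gamma_5)^\top=S^{-1}(1,0,0,0,1)^\top$. These numbers are positive. Choose nodes $0=t_0<\dots<t_6=1$ with $t_{i+1}-t_i$ proportional to $1/(\gamma_i\gamma_{i+1})$. To $x\in\mathbb R^5$ associate the polygonal function $Y\in H_0^1$ with $Y(t_i)=x_i/\gamma_i$. Then $\|Y'\|^2$ is a fixed multiple of $x^\top Sx$. The matrix problem is thus the eigenvalue problem for the measure
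\[
\rho(q)=\sum_i\gamma_i^2m_i(q)\,\delta_{t_i},
\]
for which $K_{\rho(q)}$ and $V_3(\rho(q))$ are defined as before. Let $Y^\pm_q$ be the functions associated with $x^\pm(q)$, and $G_q$ the one associated with $m(q)^{-1}\varphi$. Then
\[
G_q\,\rho(q)=f_*:=\sum_i\gamma_i\varphi_i\delta_{t_i},\qquad\int G_qY_q^\pm\,d\rho(q)=\Psi_\pm(q).
\]
So $G^*:=G_{q^*}$ belongs to $V_3(\rho(q^*))$. The function $G_q$ has two zeros, $z_1\in(t_2,t_3)$ and $z_2\in(t_4,t_5)$. These zeros and the value $G_q(t_5)>0$ do not depend on $q$. The polygonal functions sharing these three values form an affine plane, on which $q$ is a local coordinate system.

\smallskip
\emph{Step 3: a non-degenerate fixed point.} By (b), an element of $V_3(\rho(q^*))$ vanishing at $z_1,z_2,t_5$ is zero. Let $K$ be a self-adjoint operator close to $K_{\rho(q^*)}$. Its spectral subspace for the three largest eigenvalues then contains a unique function $\mathcal I(K)$ that agrees with $G^*$ at $z_1,z_2,t_5$, and $\mathcal I$ is smooth. For $G$ near $G^*$ in $H_0^1$, put
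\[
T_*(G)=\mathcal I\big(K_{|f_*|/|G|}\big).
\]
This is a smooth map into the affine plane above, and it fixes $G^*$. Since $T_*(G_q)$ is orthogonal to $Y_q^\pm$ in $L^2(\rho(q))$,
\[
\Psi_\pm(q)=\int\big(G_q-T_*(G_q)\big)Y_q^\pm\,d\rho(q).
\]
A vector in the kernel of $I-T_*'(G^*)$ is tangent to the plane. By the last identity it corresponds to a vector in the kernel of $\Psi'(q^*)$, so it is zero by (a). Hence $G^*$ is an isolated fixed point, and $I-T_*$ has Leray--Schauder degree $\pm1$ on a small closed ball $B$ of $H_0^1$ around it \cite[Chapter~2]{Deimling}. We take the two balls disjoint, and so small that $|G(t_i)|\geq2c$ on them for some $c>0$ and $i=1,\dots,5$.

\smallskip
\emph{Step 4: smoothing.} Let $Q(t)=t(1-t)(t-z_1)(t-z_2)$. Then $f_*=Q\nu_*$ for a positive atomic measure $\nu_*$. Choose polynomials $\nu_n$, positive on $[0,1]$, that converge weakly to $\nu_*$. For $G\in B$ put
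\[
f_n=Q\nu_n,\qquad\rho_{n,G}=\frac{|f_n|}{\max(|G|,c|Q|)},\qquad T_n(G)=\mathcal I(K_{\rho_{n,G}}).
\]
For $G\in B$ and $Y,Z$ in the unit ball of $H_0^1$, the functions $YZ|Q|/\max(|G|,c|Q|)$ are uniformly bounded, and equicontinuous at each of $t_1,\dots,t_5$. So $K_{\rho_{n,G}}\to K_{|f_*|/|G|}$ in norm, uniformly on $B$. Thus $T_n$ is defined for large $n$ and converges uniformly to $T_*$. By (C) it is continuous for the uniform norm on $B$, hence it is a compact map. By stability of the degree, for large $n$ it has a fixed point $G$ in each of the two balls.

Each $I_j$ contains one of $t_1,\dots,t_5$, so (\ref{eq:shape}) gives $|G|\geq c\sigma\geq c|Q|$. Hence $\rho_{n,G}\,G=f_n$ with $G\in V_3(\rho_{n,G})$. A primitive $g$ of $f_n$ therefore lies in $E_3(w)$ for $w=G/f_n$. The two fixed points are distinct and take the same non-zero value at $t_5$, so the two weights are not proportional.
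\end{proof}

\section{Examples on benchmark functions}\label{sec:ex}

In the three examples the inputs are uniform.

\begin{example}[A product of peaks]
The model
\[
h(x)=\prod_{i=1}^d\frac{d/4}{d/4+(x_i-a_i)^2},\qquad a_i=\frac{(-1)^i}{i+1},
\]
on $(-1,1)^d$ is used in \cite[\S5.2]{RLHS} with the cosine and Legendre bases. In both, its expansion is infinite. Each factor has one non-degenerate maximum. So there are continuous positive weights on $(-1,1)$ for which two non-constant eigenfunctions per input represent $h$ exactly. By Proposition~\ref{prop:uniq}, these weights are unique up to factors.
\end{example}

\begin{example}[The Ishigami function]
Let $h(x)=\sin x_1+7\sin^2x_2+0.1\,x_3^4\sin x_1$ on $(-\pi,\pi)^3$. The functions $\sin x$, $\sin^2x$ and $x^4$ have $3$, $4$ and $2$ monotone pieces, and satisfy (ii). By Corollary~\ref{cor:finite}, suitable weights give all Sobol' indices exactly with $\ell_1\leq3$, $\ell_2\leq4$ and $\ell_3\leq2$. None of these orders can be lowered.
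\end{example}

\begin{example}[The g-Sobol' function]
After rescaling the input to $(-1,1)$, the sections of this function are affine in $|x_1|$. With the constant weight, one eigenfunction captures none of $D_1$, and two capture the fraction $96/\pi^4\approx0.986$ \cite{RGI}.

The non-decreasing least squares fit of $|x|$ is $\max(x,c)$, where $c=\sqrt2-1$ is the mean of $|x|$ over $(-1,c)$. Its variance is $(8\sqrt2-11)/12$, while that of $|x|$ is $1/12$. Proposition~\ref{prop:opt} gives
\[
\sup_w\frac{\LB_1(w)}{D_1}=8\sqrt2-11\approx0.314,\qquad\sup_w\frac{\LB_2(w)}{D_1}=1,
\]
and the same values for the total index. The second supremum is not attained. Indeed, (ii) fails at the corner, so no admissible weight gives a finite expansion of any length.
\end{example}

\section{Further works}\label{sec:further}

The results above describe what the choice of a weight can achieve when the model is known. In applications the main effect must be estimated, and the statistical behavior of the resulting weight remains to be studied; the monotone case is treated in \cite{HJR}. On the numerical side, the proof of Proposition~\ref{prop:main} suggests iterating the map $T$, at the cost of one eigenvalue problem per step. We have not proved that this iteration converges, and by Proposition~\ref{prop:non} there may be several solutions to choose from. Finally, we do not know the best value of $\LB_n^\tot(w)$ for a general model when a single weight has to serve for all sections. Inequality (\ref{eq:total}) only bounds it from above.

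\end{document}
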